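# Shortening Traces: How Many Shortest Common Supersequences Can a Family Have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequence reconstruction asks how many distinct traces with $t$ insertions determine a $q$-ary codeword of length $n$. We ask how many traces allow a receiver that does not know the code to compute one trace with only $\ell-1$ insertions. For fixed $q$ and $t\ge\ell$ and for large $n$, the leading term of the answer is governed by a constant $\sigma_q^+(\ell)$. This is the largest number of shortest common supersequences of a family of equal-length sequences that needs exactly $\ell$ insertions. For two sequences the maximum is known to be $\binom{2\ell}{\ell}$.

We prove that $\sigma_q^+(\ell)\le(\ell+1)!$, with equality for $q>\ell$. For every fixed $q\ge2$, we prove that $\sigma_q^+(\ell)^{1/\ell}\sim \ell/(e\ln\ell)$ as $\ell\to\infty$. For $\ell=2$, the case of the Varshamov–Tenengolts codes, we solve the problem exactly for all $q,n,t\ge2$: shortening needs no more traces than worst-case reconstruction. For deletions and longest common subsequences, the rate $\ell/(e\ln\ell)$ holds uniformly over all alphabets.

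## I. Introduction

This paper studies what can be done with many corrupted copies (traces) of a sequence before a code is consulted. An unknown $q$-ary sequence $X$ of length $n$ passes repeatedly through a channel that inserts $t$ symbols. How many distinct traces guarantee that we can write down one sequence of length $n+\ell-1$ that is certain to contain $X$ as a subsequence? We call this task *shortening*. Once it is done, one run of the ordinary decoder of any $(\ell-1)$-insertion-correcting code containing $X$ recovers $X$.

We show that, for fixed $q\ge2$ and $t\ge\ell\ge1$, the largest number of traces for which shortening can fail is

$$\sigma_q^+(\ell)\,\frac{(q-1)^{t-\ell}}{(t-\ell)!}\,n^{t-\ell}+O(n^{t-\ell-1}).\tag{1}$$

Our main result is that the constant satisfies

$$\sigma_q^+(\ell)=\begin{cases}(\ell+1)!&\text{if }q>\ell,\\[1mm] \left((1+o(1))\dfrac{\ell}{e\ln\ell}\right)^{\ell}&\text{if $q$ is fixed and }\ell\to\infty.\end{cases}\tag{2}$$

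The second rate is that of the Bell numbers [14].

The question comes from the work of Sala, Gabrys, Schoeny and Dolecek [1]. They found the exact worst-case number of traces needed to identify a codeword of an $(\ell-1)$-insertion-correcting code. Their answer has the form (1) with $\binom{2\ell}{\ell}$ in place of $\sigma_q^+(\ell)$. It is tempting to read their theorem as a division of labor, in which the traces remove all but $\ell-1$ insertions and the code removes the rest. We prove that this reading is exactly right for $\ell=2$. By (2), for large $\ell$ it is wrong by a factor superexponential in $\ell$, even for binary sequences.

Adversarial reconstruction originates with Levenshtein [2], [3], whose results include the case $\ell=1$ of our problem. The coded problem was treated for insertions in [1], and for binary deletions by Gabrys and Yaakobi [4] and by Pham, Goyal and Kiah [5]. Alon et al. [6] studied the sharp bound $\binom{2\ell}{\ell}$ on the number of shortest common supersequences and longest common subsequences of a pair. Sun and Ge [7] extended it to minimal common supersequences and maximal common subsequences, as did Lin [8] for supersequences. These bounds concern two sequences. Abu-Sini and Yaakobi [9] considered intersections of several balls, with the aim of bounding the number of candidates for $X$. In our problem the candidates may be arbitrarily numerous, and what matters is whether one short sequence contains them all.

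The closest work on arbitrary families is algorithmic. Bulteau, Jones, Niedermeier and Tantau [10] used a search tree to show that finding a longest common subsequence is fixed-parameter tractable in the number of deletions. Our proofs borrow the search-tree idea of branching on a sequence that is not yet accommodated. The factorial bound comes from one such tree. The logarithmic saving in (2) needs a further argument, which shows that a tree can branch widely only when many of the edits are nearly determined. We are not aware of earlier sharp bounds for arbitrary families in terms of $\ell$.

Section II gives the setup and some basic claims. Section III proves (1) and (2). Section IV treats $\ell=2$ and the Varshamov–Tenengolts (VT) codes, and Section V treats deletions. Section VI concludes, and two technical proofs appear in the appendix.

## II. Preliminaries

### A. Problem setup

Let $\mathbb F_q=\{0,\dots,q-1\}$ with $q\ge2$. Let $I_t(X)$ and $D_t(X)$ be the sets of sequences obtained from $X$ by exactly $t$ insertions and exactly $t$ deletions. A *family* is a nonempty set $\mathcal F\subseteq\mathbb F_q^n$, and we put

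$$I_t^\cap(\mathcal F)=\bigcap_{X\in\mathcal F}I_t(X),\qquad D_t^\cap(\mathcal F)=\bigcap_{X\in\mathcal F}D_t(X).$$

For $t\ge\ell\ge1$, define

$$M_q^+(n,t,\ell)=\max\{|I_t^\cap(\mathcal F)|:\mathcal F\subseteq\mathbb F_q^n,\ I_{\ell-1}^\cap(\mathcal F)=\emptyset\},\qquad \sigma_q^+(\ell)=\sup_n M_q^+(n,\ell,\ell),$$

where an empty maximum is $0$. Restricting the maximum to families of two sequences gives the quantity $N_q^+(n,t,\ell)$ of [1]. For $n\ge\ell$ it is shown there that

$$N_q^+(n,t,\ell)=\sum_{j=\ell}^t\sum_{i=0}^{t-j}\binom{2j}{j}\binom{t+j-i}{2j}\binom{n+t}{i}(q-1)^i(-1)^{t+j-i}.\tag{3}$$

Thus $M_q^+\ge N_q^+$, and the inequality can be strict.

**Example 1.** Take $q=4$ and $n=t=\ell=3$. By (3), any $21$ traces identify a codeword of a two-insertion-correcting code. Now consider the $24$ sequences formed by $00$ followed by an ordering of $0,1,2,3$. Each is a trace of $000$, $001$, $002$ and $003$. No sequence of length $5$ contains all four, so these $24$ traces cannot be shortened.

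### B. Notation

We write $X\preceq W$, and say that $W$ *contains* $X$, if $X$ is a subsequence of $W$. The length of $X$ is $|X|$, and $[a,b]=\{a,\dots,b\}$. Concatenation is written as a product, also for sets of sequences. A common supersequence is *minimal* if it contains no other common supersequence. A common subsequence is *maximal* if no other common subsequence contains it.

We use two classical ball sizes (see [1], [3]). Every $X\in\mathbb F_q^n$ satisfies

$$|I_t(X)|=I_q(n,t):=\sum_{i=0}^t\binom{n+t}{i}(q-1)^i,$$

and the alternating binary sequence $C_n$ of length $n\ge t$ satisfies $|D_t(C_n)|=\sum_{i=0}^t\binom{n-t}{i}$.

### C. Basic claims

The first claim connects $M_q^+$ with shortening. A *candidate* for a set of traces is a sequence of length $n$ contained in all of them.

**Claim 1.** *For any set of more than $M_q^+(n,t,\ell)$ traces of a sequence, some sequence of length $n+\ell-1$ contains every candidate. If $M_q^+(n,t,\ell)>0$, this fails for some set of exactly $M_q^+(n,t,\ell)$ traces.*

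*Proof.* If $\mathcal F$ is the family of candidates, the traces lie in $I_t^\cap(\mathcal F)$. Hence $I_{\ell-1}^\cap(\mathcal F)\ne\emptyset$. Conversely, take $I_t^\cap(\mathcal F)$ as the set of traces, where $\mathcal F$ attains the maximum. Its candidates include all of $\mathcal F$. ∎

**Claim 2.** *Let $\mathcal F\subseteq\mathbb F_q^n$ and let $U$ be any sequence. If $I_{\ell-1}^\cap(\mathcal F)=\emptyset$, then $I_{\ell-1}^\cap(U\mathcal F)=\emptyset$. If $n\ge\ell$, the same holds for $D^\cap_{\ell-1}$.*

*Proof.* It suffices to let $U$ be a single symbol $a$. In a common supersequence of $a\mathcal F$, the part after the first $a$ is a common supersequence of $\mathcal F$. Removing the first symbol of a common subsequence of $a\mathcal F$ leaves a common subsequence of $\mathcal F$. ∎

The last claim uses the first-symbol decomposition of [3]. As in [1], the induction needs sequences of different lengths.

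**Claim 3.** *Suppose that $X\not\preceq W$ and $|W|=|X|+d$ with $d\ge0$. There is a set $\mathcal C(X,W)$ of at most $d+2$ sequences of length $|W|+1$ such that every common supersequence of $X$ and $W$ contains one of them.*

*Proof.* We use induction on $|W|$. Both sequences are nonempty, so write $W=aW'$ and $X=cX'$. Let $S$ be a common supersequence, and let $S'$ be the part of $S$ after its first $a$.

If $a=c$, then $X'\not\preceq W'$, and $S'$ contains both $X'$ and $W'$. We take $a\,\mathcal C(X',W')$.

Suppose $a\ne c$. If the first $c$ of $S$ precedes the first $a$, then $cW\preceq S$. Otherwise $S'$ contains both $X$ and $W'$. For $d=0$ we take $\{cW,aX\}$. For $d\ge1$ we take $\{cW\}\cup a\,\mathcal C(X,W')$, which has at most $1+(d+1)$ members. ∎

## III. Maximum number of shortest common supersequences

We now state the main theorem.

**Theorem 4.**

1. *For all $q\ge2$, $n\ge1$ and $t\ge\ell\ge1$,*
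$$M_q^+(n,t,\ell)\le(\ell+1)!\;I_q(n+\ell,t-\ell).$$
*Equality holds if $t=\ell$ and $q>\ell$. In particular, $\sigma_q^+(\ell)=(\ell+1)!$ for $q>\ell$.*

2. *For fixed $q\ge2$ and $\ell\to\infty$,*
$$\sigma_q^+(\ell)^{1/\ell}=\frac{\ell}{e\ln\ell}\left(1+O_q\!\left(\frac{\ln\ln\ell}{\ln\ell}\right)\right).$$

The two parts reflect different sources of ambiguity. Over a large alphabet, the inserted symbols can be permuted at one location. Over a fixed alphabet, this yields only exponentially many sequences. It is then better to spend about $k$ insertions on creating slack, which lets each remaining insertion slide over $k$ locations. The resulting count $k^{\ell-k}$ is largest near $k=\ell/\ln\ell$. Most of our work goes into showing that no family does substantially better.

### A. Proof of the factorial bound

Fix a family $\mathcal F\subseteq\mathbb F_q^n$, and let $\mathcal C_0$ consist of one of its members. Given $\mathcal C_j\subseteq\mathbb F_q^{n+j}$, consider each $W\in\mathcal C_j$ that is not a common supersequence of $\mathcal F$, and choose $X_W\in\mathcal F$ with $X_W\not\preceq W$. Let $\mathcal C_{j+1}$ be the union of the sets $\mathcal C(X_W,W)$.

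By Claim 3 and induction, $|\mathcal C_j|\le(j+1)!$. For the same reason, every common supersequence of $\mathcal F$ contains either a member of $\mathcal C_j$ or a common supersequence of length less than $n+j$. Consequently,

$$\mathcal F\text{ has at most }(j+1)!\text{ minimal common supersequences of length }n+j.\tag{4}$$

If $I_{\ell-1}^\cap(\mathcal F)=\emptyset$, no common supersequence is shorter than $n+\ell$. Then $I_t^\cap(\mathcal F)\subseteq\bigcup_{W\in\mathcal C_\ell}I_{t-\ell}(W)$, which proves the bound.

For $q>\ell$, the shortest common supersequences of the one-symbol sequences $0,1,\dots,\ell$ are their $(\ell+1)!$ orderings. Claim 2 extends this example to every $n$. ∎

### B. Proof for fixed alphabets

We first give the construction. For the upper bound, we describe a supersequence as a pattern of local changes to one member of the family, and we attach to the pattern a number $k$, its load. Lemma 8 shows that there are roughly $k^{\ell-k}$ relevant patterns of load $k$ per member of the family. Lemma 9 then removes the dependence on the size of the family.

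**Lemma 5.** *For $q\ge2$ and $2\le k\le\ell+1$, we have $\sigma_q^+(\ell)\ge k^{\ell-k+2}$.*

*Proof.* Put $L=\ell-k+2$, $d=\ell+1$ and $n=Ld+k-1$. Take the family consisting of $0^n$ and

$$X_i=1^{k-2}\,0^{id}\,1\,0^{n-k+1-id},\qquad 1\le i\le L.$$

Let $S$ be a common supersequence of length at most $n+\ell$. An embedding of $X_i$ leaves at most $\ell$ symbols of $S$ unused. So $S$ has $k-2$ ones that are preceded by at most $\ell$ zeros. For each $i$, it also has a one preceded by between $id$ and $id+\ell$ zeros. These ranges are disjoint, so $S$ has at least $k-2+L=\ell$ ones. It has at least $n$ zeros, and hence $|S|=n+\ell$.

Conversely, start from $1^{k-2}0^n$. For each $i$, choose $z_i\in[id,id+k-1]$ and insert a one after the $z_i$-th zero. This gives $k^L$ distinct common supersequences of length $n+\ell$. ∎

**Patterns.** Fix $\ell\ge1$, a family $\mathcal F$ and a member $A\in\mathcal F$. Let $\#$ be a new symbol and write $A\#=a_1\cdots a_{n+1}$.

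A *piece* $\omega$ is a pair $(p,g)$, where $p\in[1,n+1]$ and $g$ is a nonempty sequence over $\mathbb F_q$ in which $a_p$ does not occur. Its *interval* is $[p,p]$, its *size* is $\|\omega\|=|g|$, and its *text* is $ga_p$. A piece *covers* the positions in its interval. Pieces with longer intervals appear in Section V, and we phrase the arguments to allow them.

A *pattern* $P$ is a set of pieces with disjoint intervals. Its size $\|P\|$ is the sum of their sizes. A position $p$ not covered by $P$ is *free*; it has interval $[p,p]$, size $0$ and text $a_p$. The pieces and the free positions are the *blocks* of $P$. Their texts, read from left to right, spell a sequence $W(P)\#$. The leftmost embedding of $A$ shows that every member of $I_\ell(A)$ equals $W(P)$ for a pattern of size $\ell$.

A sequence $X\in\mathcal F$ *accepts* $P$ if $X\preceq W(P)$, and *rejects* it otherwise. A pattern is *critical* for $\mathcal G\subseteq\mathcal F$ if all members of $\mathcal G$ accept it, while each of its proper subsets is rejected by some member of $\mathcal G$. The pattern of a minimal common supersequence is critical for $\mathcal F$. It therefore suffices to count critical patterns of size $\ell$.

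**Scans.** For $X\in\mathcal F$, extend $X\#=x_1\cdots x_{n+1}$ in both directions by repeating all $q+1$ symbols cyclically. The *scan* $(X,P)$ reads $W(P)\#$ with a pointer $\pi$, initially $0$. On reading a symbol $c$, the pointer advances by one if $x_{\pi+1}=c$, and otherwise stays. After a block ending at position $p$, the *lag* is $p-\pi$. The initial lag is $0$, and $X$ accepts $P$ exactly when the final lag is at most $0$.

For fixed $X$, a free position $p$ changes the lag by a map $\phi_p:\mathbb Z\to\mathbb Z$, and a piece $\omega$ changes it by a map $\phi_\omega$. Let $\psi_\omega$ be the composition, from left to right, of the maps $\phi_p$ over the interval of $\omega$. This describes what happens when $\omega$ is absent. If a block is entered with lag $\lambda$, its *site* is the first position $p$ of its interval with $\phi_p(\lambda)>\lambda$, provided there is one.

**Claim 6.** *The following hold with $b=q$, for every $X$ and every incoming lag $\lambda$.*

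* *(a) All the maps are nondecreasing, $\phi_p(\lambda)\ge\lambda$, and $\lambda-\|\omega\|\le\phi_\omega(\lambda)\le\psi_\omega(\lambda)$.*
* *(b) If $\omega$ has no site, then $\phi_\omega(\lambda)=\psi_\omega(\lambda)=\lambda$.*
* *(c) At most $rb^{r-1}$ pieces of size $r$ have a given site and satisfy $\phi_\omega(\lambda)\ne\psi_\omega(\lambda)$.*
* *(d) A piece of size $r$ covers at most $r+1$ positions, and at most $(2b)^r$ pieces of size $r$ cover a given position.*

*Proof.* Reading a symbol is a nondecreasing map on pointers. The text $a_p$ advances the pointer by at most one. The text $ga_p$ advances it at least as far, and by at most $|g|+1$. This gives (a).

On entering position $p$, the pointer waits for $c=x_{p-\lambda}$. If $c$ does not occur in $g$, then $\phi_\omega(\lambda)=\phi_p(\lambda)$. When there is no site we have $c=a_p$, which gives (b). At most $rq^{r-1}$ sequences of length $r$ contain $c$, which gives (c). Part (d) is immediate. ∎

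From here through Lemma 10, we use only Claim 6 and the description of acceptance by the final lag.

A block that has a site in a scan is a *stall* of that scan. Other blocks leave the lag unchanged. A free stall raises the lag by at least one, and a piece lowers it by at most its size. By "the first $s$ stalls" we mean all the stalls if there are fewer than $s$. The *load* $\operatorname{ld}(X,P)$ is the total size of the first $3\ell+1$ stalls of $(X,P)$.

**Claim 7.**

1. *Given $X$, the site of each stall, and whether that stall exists, are determined by the preceding stalls. Hence, if the first $s$ stalls of $(X,P)$ are blocks of $P'$, they are also the first $s$ stalls of $(X,P')$, with the same lags. If there are fewer than $s$, the final lags agree.*
2. *If $X$ accepts $P$ and $\|P\|\le\ell$, the increases of the lag, summed over all blocks, total at most $\operatorname{ld}(X,P)$.*

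*Proof.* Suppose a stall ends at position $p'$ with lag $\lambda$; at the start, take $p'=\lambda=0$. The next stall is the block whose interval contains the least $p>p'$ with $\phi_p(\lambda)>\lambda$. If no such $p$ exists, the lag never changes again. This proves part 1.

In an accepting scan, the total increase is at most the total decrease. The latter is at most the total size of the stalls, which is at most $\ell$. So there are at most $\ell$ free stalls and at most $\ell$ other stalls. All stalls are therefore counted in the load, and part 2 follows. ∎

Define

$$J_{\mathcal G}(P)=\max\{\operatorname{ld}(X,Q):X\in\mathcal G,\ Q\subseteq P\},\qquad f(k)=\binom{3\ell+k}{k}(2b)^k\,(k+1+2b)^{\ell-k}.$$

**Lemma 8.** *For $0\le k\le\ell$, at most $|\mathcal G|f(k)$ patterns $P$ of size $\ell$ are critical for $\mathcal G$ and have $J_{\mathcal G}(P)=k$.*

*Proof.* Call these patterns *good*, and put $R=k+1+2b$. We first show, by induction on $m$, that a pattern $Q$ of size $\ell-m$ is a subset of at most $R^m$ good patterns. The case $m=0$ is clear. Let $m\ge1$, and suppose that some good pattern includes $Q$. By criticality, we can fix $X\in\mathcal G$ that rejects $Q$.

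Let $P\supseteq Q$ be good. Call $\omega\in P\setminus Q$ *effective* if $\phi_\omega(\lambda)\ne\psi_\omega(\lambda)$, where $\lambda$ is its incoming lag in $(X,P)$. Before the first effective piece, the scans $(X,P)$ and $(X,Q)$ have equal lags at the block boundaries of $P$. Their outcomes differ, so a first effective piece $\omega$ exists. By Claim 6(b) it has a site $p$. This position is a free stall of $(X,Q)$, entered with the same lag as $\omega$.

Every earlier free stall of $(X,Q)$ lies in an earlier block of $P$ that is either free or an ineffective piece of $P\setminus Q$. Across such a block, the lag of $(X,P)$ rises by at least the number of these stalls that the block contains. By Claim 7, there are at most $k$ of them in total. Thus $p$ is among the first $k+1$ free stalls of $(X,Q)$, a list that does not depend on $P$.

By Claim 6(c), there are at most $(k+1)rb^{r-1}$ possibilities for $\omega$ of size $r$. Applying the induction hypothesis to $Q\cup\{\omega\}$ bounds the number of good patterns that include $Q$ by

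$$(k+1)\sum_{r\ge1}rb^{r-1}R^{m-r}=\frac{(k+1)R^{m-1}}{(1-b/R)^2}\le R^m.$$

The last step uses $(1-b/R)^2\ge1-2b/R=(k+1)/R$.

Now take any good $P$, and choose $X\in\mathcal G$ and $Q_0\subseteq P$ with $\operatorname{ld}(X,Q_0)=k$. Let $Q$ consist of the pieces among the first $3\ell+1$ stalls of $(X,Q_0)$, so that $\|Q\|=k$. By Claim 7, we can recover $Q$ from the following data:

* the sequence $X$;
* the sizes of these stalls, padded with zeros to a list of length $3\ell+1$;
* the identity of each piece among the pieces of its size that cover its site.

There are at most $|\mathcal G|\binom{3\ell+k}{k}(2b)^k$ choices. Each $Q$ extends to at most $R^{\ell-k}$ good patterns. ∎

The next lemma has a Helly-type form; for Hamming balls, a theorem of this kind is due to Alon, Jin and Sudakov [13]. We need a bound that is $e^{o(\ell)}$ when the load is $o(\ell)$.

**Lemma 9.** *Let $1\le K\le\ell$ be an integer. Let $\mathcal P$ be a set of patterns of size $\ell$ that are critical for $\mathcal G$ and have $J_{\mathcal G}\le K$. Then all of them are critical for a single subset of $\mathcal G$ with at most $H(K):=(12b\ell/K)^{5K}$ members.*

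Combining Lemmas 8 and 9 gives the bound we need.

**Lemma 10.** *The number of patterns of size $\ell$ that are critical for $\mathcal F$ is bounded by a function of $b$ and $\ell$ alone. As $\ell\to\infty$, it is at most*

$$\left(\frac{\ell}{e\ln\ell}\Big(1+O_b\Big(\frac{\ln\ln\ell}{\ln\ell}\Big)\Big)\right)^{\ell}.$$

Both lemmas are proved in the appendix.

*Proof of Theorem 4, part 2.* Lemma 10 with $b=q$ gives the upper bound. For the lower bound, take $k=\lceil\ell/\ln\ell\rceil$ in Lemma 5. For large $\ell$ we have $k\ln k\le\ell$, so $k^{\ell-k+2}\ge(k/e)^\ell\ge(\ell/(e\ln\ell))^\ell$. ∎

### C. Corollaries

We pass from $t=\ell$ to general $t$ by the argument that Sun and Ge [7] use for pairs.

**Corollary 11 (Number of traces).** *For fixed $q\ge2$ and $t\ge\ell\ge1$, the quantity $M_q^+(n,t,\ell)$ is given by (1) as $n\to\infty$.*

*Proof.* Suppose $I_{\ell-1}^\cap(\mathcal F)=\emptyset$. Each member of $I_t^\cap(\mathcal F)$ contains a minimal common supersequence of length $n+j$ for some $j\in[\ell,t]$. By (4),

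$$|I_t^\cap(\mathcal F)|\le\sigma_q^+(\ell)\,I_q(n+\ell,t-\ell)+\sum_{j=\ell+1}^t(j+1)!\,I_q(n+j,t-j).$$

For the lower bound, let $\mathcal F_0\subseteq\mathbb F_q^{n_0}$ attain $\sigma_q^+(\ell)$, and let $U=C_{n-n_0}$. By Claim 2, the family $U\mathcal F_0$ is admissible. Its common supersequences include the set $I_{t-\ell}(U)\,I_\ell^\cap(\mathcal F_0)$, which has $\sigma_q^+(\ell)I_q(n-n_0,t-\ell)$ members. Both bounds have the form (1). ∎

**Corollary 12 (Shortening versus reconstruction).** *We have $\sigma_q^+(\ell)>\binom{2\ell}{\ell}$ if $q>\ell\ge3$, and also if $q\ge2$ and $\ell\ge14$.*

*Proof.* The ratio of consecutive central binomial coefficients is less than $4$. For the first case, use Theorem 4 and $4!>\binom63$. For the second, use Lemma 5 with $k=6$ and $6^{10}=60466176>40116600=\binom{28}{14}$. ∎

The construction in Section III-A is also an algorithm. If the candidates have a shortest common supersequence of length $n+j$, it appears in $\mathcal C_j$. The candidates can be listed by testing the members of the deletion ball of one trace. So for fixed $t$, shortening can be performed in polynomial time whenever it is possible.

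## IV. Shortening for Varshamov–Tenengolts (VT) Codes

The VT codes correct one insertion [15], so they correspond to $\ell=2$. Here the gap of Corollary 12 is absent, even in the lower-order terms.

**Theorem 13.** *For all $q,n,t\ge2$, we have $M_q^+(n,t,2)=N_q^+(n,t,2)$.*

*Proof.* For a set $\mathcal G$ of sequences, let $F_{\mathcal G}(z)=\sum_S z^{|S|}$, summed over its common supersequences. Inequalities between series are coefficientwise. Discarding members of $\mathcal G$ can only increase $F_{\mathcal G}$.

Suppose the members of $\mathcal G$ are nonempty and begin with exactly $r$ different symbols. For each such symbol $a$, form $\mathcal G_a$ by removing the first symbol from the members that begin with $a$, and keeping the others. Splitting a supersequence at the first occurrence of one of the $r$ symbols gives

$$F_{\mathcal G}=\frac{z}{1-(q-r)z}\sum_aF_{\mathcal G_a}.\tag{5}$$

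Denote the prefactor by $u$, $v$, $w$ for $r=1,2,3$; we use $w$ only when $q\ge3$. Put $\Gamma=1/(1-qz)$. A single sequence of length $m$ has series $u^m\Gamma$. From $1/v=1/u+1$, $1/w=1/u+2$ and $1/u-1=1/(z\Gamma)$, we get

$$(2v-u)\Gamma=uv/z\ge0,\qquad(uv+2v^2-3uw)\Gamma=uv^2w/z\ge0.\tag{6}$$

We first bound the series of a pair with $X\not\preceq W$ and $|W|=m$. Remove the common prefix, at a factor $u$ per symbol, and apply (5) with $r=2$. If $|X|=m$, keep only the longer sequence in each branch. This gives

$$F_{\{X,W\}}\le2u^mv\Gamma.\tag{7}$$

If $|X|=m-1$, one branch retains the remainder of $W$, and the other holds two distinct sequences of equal length. This gives

$$F_{\{X,W\}}\le G_m:=(u^mv+2u^{m-1}v^2)\Gamma.\tag{8}$$

By (6) and (7), the bound (8) also holds when $|X|=m$.

Now let $I_1^\cap(\mathcal F)=\emptyset$. Remove the longest common prefix of $\mathcal F$, leaving a family $\mathcal G$ of length $m\ge1$. Then $F_{\mathcal F}=u^{n-m}F_{\mathcal G}$.

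Suppose $\mathcal G$ has exactly two first symbols. Each $\mathcal G_a$ has a member $W$ of length $m$. It also has a member $X\not\preceq W$, since otherwise $aW$ would contain all of $\mathcal G$. By (5) and (8), $F_{\mathcal F}\le 2vu^{n-m}G_m=2vG_n$.

Suppose $\mathcal G$ has at least three first symbols, and keep three members with different first symbols. Each branch then holds two distinct sequences of length $m$. By (7), $F_{\mathcal F}\le6u^nvw\Gamma$. This is again at most $2vG_n$, because (6) gives

$$2vG_n-6u^nvw\Gamma=2u^{n-1}v\,(uv+2v^2-3uw)\Gamma\ge0.$$

Finally, (5) shows that the pair $\{0^n,0^{n-2}11\}$ has series exactly $2vG_n$. This pair has no common supersequence of length $n+1$, so the maximum over families is attained by a pair. ∎

It is shown in [1, Section IV] that every binary VT code of length $n\ge7$ has two codewords with $N_2^+(n,t,2)$ common traces, for each $t\ge2$. For these codes, shortening followed by one run of the VT decoder therefore uses the least possible worst-case number of traces.

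## V. The Deletion Channel

With deletions, the corresponding task is to find a sequence of length $n-\ell+1$ that is certain to be contained in $X$. For $n\ge t\ge\ell$, define $M_q^-(n,t,\ell)$ and $\sigma_q^-(\ell)$ by replacing $I^\cap$ with $D^\cap$ in Section II-A. The proof of Claim 1 shows that $M_q^-$ is the largest number of traces for which this task can fail. The constant $\sigma_q^-(\ell)$ is the largest number of longest common subsequences of a family that needs exactly $\ell$ deletions.

**Theorem 14.** *As $\ell\to\infty$, uniformly over all $q\ge2$,*

$$\sigma_q^-(\ell)^{1/\ell}=\frac{\ell}{e\ln\ell}\left(1+O\!\left(\frac{\ln\ln\ell}{\ln\ell}\right)\right).$$

*For fixed $q\ge2$ and $t\ge\ell\ge1$, as $n\to\infty$,*

$$M_q^-(n,t,\ell)=\sigma_q^-(\ell)\frac{n^{t-\ell}}{(t-\ell)!}+O(n^{t-\ell-1}).$$

For pairs, the insertion and deletion constants agree [6]. For families with $q>\ell$, Theorems 4 and 14 show that they differ by a factor $((1+o(1))\ln\ell)^\ell$.

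*Proof. Upper bound.* We change the pieces of Section III-B. A piece of size $r\ge1$ is now an interval $[p,p+r]\subseteq[1,n+1]$ such that none of $a_p,\dots,a_{p+r-1}$ equals $a_{p+r}$. Its text is the single symbol $a_{p+r}$. By the leftmost embedding, every member of $D_\ell(A)$ is $W(P)$ for a pattern of size $\ell$. Say that $X$ accepts $P$ if $W(P)\preceq X$. The pattern of a maximal common subsequence is then critical.

On reading $c$, the pointer now moves to the least $\pi'>\pi$ with $x_{\pi'}=c$. The lag after a block ending at $p$ is $\pi-p$. Once more, $X$ accepts exactly when the final lag is at most $0$.

We verify Claim 6 with $b=1$. Each symbol acts on pointers by a nondecreasing map and advances them by at least one. Reading only the last symbol of an interval advances the pointer no further than reading all its symbols. This gives (a).

Let $\omega=[p,p+r]$ be entered with lag $\lambda$, and suppose that it has no site in $[p,p+r-1]$. Then $x_{s+\lambda}=a_s\ne a_{p+r}$ for all $s\in[p,p+r-1]$. The search for $a_{p+r}$ therefore ends at the same place whether or not these $r$ symbols are read first, so $\phi_\omega(\lambda)=\psi_\omega(\lambda)$. This gives (b). It also gives (c), since at most $r$ pieces of size $r$ have a given position among their first $r$ positions. Part (d) follows from $r+1\le2^r$.

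Lemma 10 now applies, and its bound does not depend on $q$.

*Lower bound.* Let $2\le k\le\ell+1$ and $L=\ell-k+2$. Put

$$U=(10)^{k-1}1,\qquad V=0(100)^{k-2}10,\qquad B=(U0^{3\ell})^L.$$

The sequence $V$ has $k-1$ ones and length $|U|+k-2$. It contains each of the $k$ sequences obtained by deleting a one from $U$. Let $X_0=B1^{k-2}$. For $1\le i\le L$, let $X_i$ be $B$ with its $i$-th copy of $U$ replaced by $V$. All these sequences have length $n=|B|+k-2$. Deleting a one from each copy of $U$ in $B$ gives $k^L$ distinct common subsequences of length $|B|-L=n-\ell$.

We check that these are longest. Let $Z$ be a common subsequence with $|Z|\ge n-\ell$, and put $z_s=(s-1)(3\ell+k-1)$. For $i\ge1$, call the $s$-th copy of $U$ or $V$ in $X_i$ its $s$-th *segment*. A one in this segment is preceded by between $z_s$ and $z_s+2k-2$ zeros. A one of $Z$ that is embedded there is thus preceded in $Z$ by between $z_s-\ell$ and $z_s+2\ell$ zeros.

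These ranges are disjoint for different $s$. So the segment receiving a given one of $Z$ does not depend on $i$. By considering $X_s$, we see that segment $s$ receives at most $k-1$ ones. Since $Z\preceq X_0$, the sequence $Z$ has no more zeros than $B$. Hence $|Z|\le|B|-L$, and $\sigma_q^-(\ell)\ge k^{\ell-k+2}$. We take $k=\lceil\ell/\ln\ell\rceil$ as before.

*Number of traces.* If $D_{\ell-1}^\cap(\mathcal F)=\emptyset$, each member of $D_t^\cap(\mathcal F)$ is contained in a maximal common subsequence of length $n-j$ with $j\in[\ell,t]$. There are at most $\sigma_q^-(\ell)$ of these for $j=\ell$, and $O_t(1)$ for each other $j$ by Lemma 10. Each has at most $\binom{n}{t-j}$ subsequences of length $n-t$. This gives the upper bound on $M_q^-$.

For the lower bound, let $\mathcal F_0\subseteq\mathbb F_q^{n_0}$ attain $\sigma_q^-(\ell)$. By Claim 2, the family $C_{n-n_0}\mathcal F_0$ is admissible. Its common subsequences include the set $D_{t-\ell}(C_{n-n_0})\,D_\ell^\cap(\mathcal F_0)$, which has the required size. ∎

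## VI. Conclusion

We asked how many traces are needed to reduce the number of insertions or deletions without using a code. For reduction to a single insertion, the answer is exactly the reconstruction threshold of [1]. In general, the coefficient $\binom{2\ell}{\ell}$ must be replaced by the maximum number of shortest common supersequences, or longest common subsequences, of a whole family. For insertions with $q>\ell$, this number is $(\ell+1)!$. For insertions over a fixed alphabet, and for deletions over every alphabet, its $\ell$-th root is asymptotic to $\ell/(e\ln\ell)$.

In the last two cases we have determined the growth rate, and the exact values remain open. For example, our results place the least $\ell$ with $\sigma_2^+(\ell)>\binom{2\ell}{\ell}$ only between $3$ and $14$. It would also be interesting to find a formula like (3) for $M_q^+(n,t,\ell)$ when $t>\ell\ge3$.

## VII. Appendix

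### A. Proof of Lemma 9

We use the method of disjoint events behind the set-pair inequalities of Bollobás [11] and Tuza [12].

Let $\{X_1,\dots,X_h\}\subseteq\mathcal G$ be an inclusion-minimal set for which every pattern in $\mathcal P$ is critical. By minimality, for each $i$ some member of $\mathcal P$ has a subset $Q_i$ that is rejected by $X_i$ and accepted by every $X_j$ with $j\ne i$.

Consider the first $3K+1$ stalls of $(X_i,Q_i)$. Let $T_i$ be the set of pieces among these stalls, and let $B_i$ be the union of the intervals of all these stalls. The hypothesis gives $\|T_i\|\le K$. By Claim 6(d), $|B_i|\le4K+1\le5K$.

We claim that

$$\text{for }j\ne i,\text{ some piece of }Q_j\setminus T_i\text{ covers a position of }B_i.\tag{9}$$

Suppose not. Then $Q'=Q_j\cup T_i$ is a pattern, and the first $3K+1$ stalls of $(X_i,Q_i)$ are blocks of $Q'$. By Claim 7, they are the first $3K+1$ stalls of $(X_i,Q')$. Since $Q_j\subseteq Q'$, Claim 6(a) shows that the lag of $(X_i,Q_j)$ is at least that of $(X_i,Q')$ at every block boundary of $Q'$. There are two cases.

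* The scan $(X_i,Q_i)$ has at most $3K$ stalls. Then $(X_i,Q')$ has the same final lag, which is positive. So $X_i$ rejects $Q_j$, a contradiction.
* The scan has at least $3K+1$ stalls. At least $2K+1$ of the first $3K+1$ are free, so the lag after them is at least $2K+1-K=K+1$. The lag of $(X_i,Q_j)$ therefore also reaches $K+1$. This contradicts Claim 7, because $X_i$ accepts $Q_j$ with load at most $K$.

This proves (9).

Put $\varepsilon=K/(K+\ell)$ and label the positions independently. Position $p$ receives each of the labels $\circ$ and $\bullet$ with probability $\varepsilon/3$. For each piece $\omega$ whose interval starts at $p$, it receives the label $\omega$ with probability $(\varepsilon/3)(4b)^{-\|\omega\|}$. By Claim 6(d), all these probabilities total at most $\varepsilon$. With the remaining probability, $p$ receives the label $*$.

Let $E_i$ be the event that:

* every position of $B_i$ that is free in $Q_i$ has label $\circ$;
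* every $\omega\in T_i$ has label $\omega$ at its first position and $\bullet$ at its other positions;
* every position covered by $Q_i\setminus T_i$ has label $*$.

These conditions concern disjoint sets of positions, and the last concerns at most $2\ell$ positions. Using $\varepsilon\ge K/(2\ell)$ and $4e^2b\le(2b)^5$, we obtain

$$\Pr(E_i)\ge(\varepsilon/3)^{5K}(4b)^{-K}(1-\varepsilon)^{2\ell}\ge\Big(\frac{K}{6\ell}\Big)^{5K}(4e^2b)^{-K}\ge\frac1{H(K)}.$$

It remains to see that $E_i$ and $E_j$ are disjoint for $i\ne j$. Let $\omega$ be the piece given by (9). If $\omega\notin T_j$, then $E_j$ puts $*$ on a position of $B_i$, which $E_i$ forbids. If $\omega\in T_j$ covers a position of $B_i$ that is free in $Q_i$, then $E_i$ puts $\circ$ there, which $E_j$ forbids. Otherwise $\omega\in T_j$ overlaps a different piece $\omega'\in T_i$. The two events then demand different labels at the later of the two starting positions.

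The probabilities of disjoint events sum to at most one, so $h\le H(K)$. ∎

### B. Proof of Lemma 10

A pattern of size $\ell$ has $J_{\mathcal F}\le\ell$. By Lemma 9, all patterns of size $\ell$ that are critical for $\mathcal F$ are critical for some $\mathcal G_1$ with $|\mathcal G_1|\le H(\ell)$.

Let $K\in[1,\ell]$, and apply Lemma 9 again to those with $J_{\mathcal G_1}\le K$. They are critical for some $\mathcal G_2\subseteq\mathcal G_1$ with $|\mathcal G_2|\le H(K)$, and they have $J_{\mathcal G_2}\le K$. By Lemma 8, the total number of patterns is at most

$$H(K)\sum_{k=0}^Kf(k)+H(\ell)\sum_{k=K+1}^{\ell}f(k).\tag{10}$$

Taking $K=\ell$ proves the first assertion.

For the second, let $\ell$ be large in terms of $b$, and put

$$\beta=\frac{\ell}{\ln\ell},\qquad\theta=\frac{\ln\beta-1}{\ln\ell}=1-\frac{\ln\ln\ell+1}{\ln\ell}\ge\frac12.$$

For $k\in[0,\ell]$, write $y=k+1+2b=c\beta$. The last factor of $f(k)$ is $y^{1+2b}y^{\ell-y}$, and $y^{1+2b}\le\ell^{O_b(1)}$. If $c\ge1/e$, then $y\ln y\ge c\theta\ell$, so

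$$y^{\ell-y}\le(\beta c\,e^{-c\theta})^\ell\le\Big(\frac{\beta}{e\theta}\Big)^\ell.\tag{11}$$

If $c<1/e$, the final bound in (11) still holds, since $y^{\ell-y}\le y^\ell\le(\beta/e)^\ell$.

Choose a constant $C=C(b)\ge2$ with $32b\,(12b)^5\,Ce^{-C/2}\le1/e$, and set $K=\lceil C\beta\rceil$.

For $k>K$ we have $c\ge C$, so $ce^{-c\theta}\le Ce^{-C/2}$. We also have $H(\ell)\binom{3\ell+k}{k}(2b)^k\le(32b\,(12b)^5)^\ell$. The second term of (10) is therefore at most $\ell^{O_b(1)}(\beta/e)^\ell$.

For $k\le K$, the inequality $\ell/K\le\ln\ell$ gives

$$H(K)\binom{3\ell+k}{k}(2b)^k\le H(K)\Big(\frac{8eb\ell}{K}\Big)^K\le\exp\Big(O_b\Big(\frac{\ell\ln\ln\ell}{\ln\ell}\Big)\Big).$$

Together with (11), this bounds the first term of (10) by $(\beta/e)^\ell\exp(O_b(\ell\ln\ln\ell/\ln\ell))$, as required. ∎
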